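\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\smallpar}[1]{\medskip\noindent\textbf{#1.}\hspace{.5ex}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\surcost}{\widetilde{\cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\imm}{\textup{\texttt{IMM}}}
\newcommand{\exkmc}{\textup{\texttt{ExKMC}}}

\title{\texttt{ExKMC} Revisited: Short Proofs for Explainable $k$-Means Clustering}
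\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \exkmc{} algorithm of Frost, Moshkovitz, and Rashtchian explains a $k$-means clustering by greedily growing a threshold tree from $k$ to $k'$ leaves. It has two approximation guarantees: a ratio of $O(k^2)$ on every input, and a ratio of $O(\max\{\log k-c'k'/k,1\})$ on a dataset that is hard for all trees with $k$ leaves. Both were derived from an earlier analysis of the base tree. We give short proofs of both that use no outside result except Hoeffding's inequality. The first follows from one double count of thresholds and points. The second follows from charging the mistakes of each cut to its smaller side, and from diagonal dominance of a Gram matrix. All constants are explicit. In particular, $k+8k\log_2 k$ leaves suffice to reach the optimal clustering of the hard dataset.
\end{abstract}

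\section{Introduction}

A $k$-means algorithm assigns each point to its nearest center, a rule that may involve every feature at once. Explainable clustering asks for a rule that a person can read: a small decision tree in which each node compares one feature with a threshold.

Dasgupta, Frost, Moshkovitz, and Rashtchian~\cite{dfmr} began the theoretical study of such trees. Their Iterative Mistake Minimization (\imm{}) algorithm uses $k$ leaves and loses a factor of $O(k^2)$ in cost. They also built a dataset from random codewords on which every tree with $k$ leaves loses a factor of $\Omega(\log k)$. Frost, Moshkovitz, and Rashtchian~\cite{exkmc} then introduced \exkmc{}, which keeps splitting the \imm{} tree until it has $k'$ leaves, several of which may share a cluster. Their two main results are that the $O(k^2)$ bound survives the expansion~\cite[Theorem~3]{exkmc}, and that on the codeword dataset the bound on the ratio falls linearly in $k'$ until the clustering is optimal~\cite[Theorem~4]{exkmc}.

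Neither proof in~\cite{exkmc} stands alone. The first imports the whole cost analysis of \imm{}, and the second imports a probabilistic bound on the depth of the \imm{} tree. Our goal is to prove both theorems, for the same algorithm and at full strength, directly from the definitions.

\subsection{Related Work}

The closest works are~\cite{dfmr,exkmc}, and we keep their outline. From~\cite{dfmr} we take the idea of charging a point to the node that separates it from its center, and of exploiting the minimality of the \imm{} cut one feature at a time. From~\cite{exkmc} we take the three-stage plan for the codeword dataset, the analysis of $k$-means++ seeding~\cite{av}, and the cut that witnesses progress.

Later algorithms have worst-case ratio $\widetilde O(k)$~\cite{emn,gjps,gpsy,ms21}, with further gains in low dimension~\cite{ch}. They build different trees, so their guarantees do not transfer to \exkmc{}. However, their techniques are related to ours. Averaging over thresholds while giving little weight to those near a center is used in~\cite{emn,gjps,ms21}, and Charikar and Hu~\cite{ch} forbid a region of thresholds outright. Makarychev and Shan~\cite{ms22} use a margin to make a separation probability quadratic in the distance. They also give an $\widetilde\Omega(k^2)$ lower bound for greedy expansion. Charging to the smaller side of a split is a standard device, familiar from union by size, and Esfandiari, Mirrokni, and Narayanan~\cite{emn} design their cuts to weigh mistakes against balance. Argov and Wagner~\cite{spex} give a graph-based analysis of a modified \imm{} for $k$-medians.

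\subsection{Our contributions}

\smallpar{Worst case by one double count} The analysis in~\cite{dfmr} sorts the centers in each feature, covers the segments between centers and midpoints by mistakes, and applies Cauchy--Schwarz to reach the diameter of a bounding box. We replace these steps with a single count over the thresholds that are far from all centers.

\smallpar{No depth bound} On the codeword dataset, a halving argument shows that \imm{} makes at most $k\log_2k$ mistakes, whatever the shape of its tree.

\smallpar{Progress by one inequality} We track only the surrogate cost, and we bound the gain of a step by two row sums of a Gram matrix. We never need to know how a greedy split changes the number of mistakes. The bound holds throughout the range $d>ck^2$ stated in~\cite{exkmc}, with $c=64$. The gain estimate written there, $\Omega(d-\sqrt d\,k\log^2k)$, requires $d=\Omega(k^2\log^4k)$.

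\section{Preliminaries}

Norms are Euclidean. The dataset $\cX\subseteq\R^d$ has $n$ points, and $2\le k\le k'\le n$. The \emph{$k$-means cost} of a partition of $\cX$ is the sum of squared distances from the points to the means of their parts, and $\opt$ is its minimum over partitions into at most $k$ parts. We are given distinct \emph{reference centers} $\vmu^1,\ldots,\vmu^k$. Let $c(\vx)$ be a center nearest to $\vx$, and let
$$\Phi=\sum_{\vx\in\cX}\norm{\vx-c(\vx)}^2 .$$
Ties may be broken arbitrarily throughout.

\smallpar{Explainable clustering} Each inner node of a \emph{threshold tree} $T$ holds a cut $(i,\theta)$, which sends $\vx$ left if $x_i\le\theta$ and right otherwise. Centers are routed in the same way as points. A labeling $\ell$ of the leaves by $\{1,\ldots,k\}$ groups the points by label, and $\cost(T,\ell)$ is the $k$-means cost of this partition.

\smallpar{Iterative Mistake Minimization (IMM)} Let $u$ be a node reached by at least two centers. A cut is \emph{admissible} at $u$ if it separates two of them. A \emph{mistake} of the cut is a point $\vx$ such that $\vx$ and $c(\vx)$ both reach $u$ and the cut separates them. Starting from the root, \imm{} gives each such node an admissible cut with the fewest mistakes, and we call their number $t_u$. The resulting tree $T^k$ has $k-1$ inner nodes and one center in each leaf. Let $s(\vx)$ be the center in the leaf of $\vx$. If $s(\vx)\ne c(\vx)$, then $\vx$ is a mistake at exactly one node, namely the node that separates $s(\vx)$ from $c(\vx)$. Otherwise $\vx$ is never a mistake.

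\smallpar{$k$-means++} This algorithm~\cite{av} picks a uniformly random data point as its first seed. It picks each of the other $k-1$ seeds with probability proportional to the squared distance to the nearest earlier seed. It then runs one or more Lloyd iterations, each of which assigns the points to their nearest centers and moves each center to the mean of its points.

\section{Our Analysis}

We describe the algorithm and state the two theorems here. Appendix~\ref{app} contains the complete proofs.

\subsection{Surrogate cost}

\begin{definition}[Surrogate cost~\cite{exkmc}]
Identify each leaf of $T$ with the set $Y$ of data points that reach it. Then
$$\surcost(T)=\sum_{Y}\ \min_{j}\ \sum_{\vx\in Y}\norm{\vx-\vmu^j}^2,$$
and the label $\ell(Y)$ is an index $j$ that attains the minimum.
\end{definition}

The \emph{gain} of splitting a leaf by a cut is the resulting decrease in $\surcost$. Starting from the \imm{} tree $T^k$, \exkmc{} obtains $T^{m+1}$ from $T^m$ by a split of largest gain, and it outputs $(T^{k'},\ell)$. No gain is negative, since both children could keep the label of their parent. Moreover, the mean of a set is its best center. These two observations, both from~\cite{exkmc}, give
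\begin{equation}\label{eq:chain}
\cost(T^{k'},\ell)\ \le\ \surcost(T^{k'})\ \le\ \surcost(T^k)\ \le\ \sum_{\vx\in\cX}\norm{\vx-s(\vx)}^2 .
\end{equation}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:worst}
For every dataset and all reference centers, \exkmc{} with the \imm{} base tree satisfies
$$\cost(T^{k'},\ell)\le 4k^2\,\Phi .$$
\end{theorem}

When the centers come from a constant-factor approximation, as assumed in~\cite{exkmc}, the right side is $O(k^2)\cdot\opt$. This is~\cite[Theorem~3]{exkmc}. The idea of the proof is that a threshold far from all centers can only cut off points that are far from their own center. Such thresholds are plentiful, and each admissible one makes at least $t_u$ mistakes.

\subsection{Example where expansion reaches the optimum}

\paragraph{Synthetic II dataset.} Draw \emph{codewords} $\vv^1,\ldots,\vv^k$ independently and uniformly from $\{-1,1\}^d$. The cluster $C^j$ consists of the $d$ vectors obtained from $\vv^j$ by setting one coordinate to zero, and $\cD=C^1\cup\cdots\cup C^k$. As in~\cite{exkmc}, the analysis applies to all but an unlikely set of draws. We call the codewords \emph{typical} if their Gram matrix $G_{ab}=\inner{\vv^a}{\vv^b}$ satisfies
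\begin{equation}\label{eq:typical}
\sum_{j\ne a}|G_{aj}|\le \frac d4\qquad\text{for every }a .
\end{equation}

\begin{theorem}\label{thm:synth}
Let $d\ge64k^2$. The codewords are typical with probability at least $1-e^{-d/(64k)}$. For any typical codewords, the following holds with probability at least $1-2k(1+\ln k)/d$ over the run of $k$-means++ on $\cD$. For every $k'$, \exkmc{} with these centers and the \imm{} base tree satisfies
$$\frac{\cost(T^{k'},\ell)}{\opt}\ \le\ \max\left\{1+4\log_2k-\frac{k'-k}{2k},\ 1\right\}.$$
\end{theorem}

The first term of the maximum equals $\frac32+4\bigl(\log_2k-\frac{k'}{8k}\bigr)$, so the ratio is at most $6\max\{\log_2k-\frac{k'}{8k},1\}$. The two failure probabilities add up to $O(k\log k/d)$. We therefore obtain~\cite[Theorem~4]{exkmc} with $c'=1/8$, as well as its corollary.

\begin{corollary}
Let $d\ge 64k^2$. With probability $1-O(k\log k/d)$, \exkmc{} with $k$-means++ centers and the \imm{} base tree returns an optimal clustering of $\cD$ for every $k'\ge k+8k\log_2k$.
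\end{corollary}

The proof has three steps. First, $k$-means++ finds the means of $C^1,\ldots,C^k$. Second, \imm{} misplaces at most $k\log_2k$ points, and the misplaced points in any one leaf come from different clusters. Third, this last property and~\eqref{eq:typical} provide a split of gain $\Omega(d)$ whenever some point has the wrong label.

\section{Conclusion}

Both guarantees for \exkmc{} follow from comparing its greedy choices with a few explicit alternatives. The randomness of the codewords enters only through~\eqref{eq:typical}, so the approximation bound of Theorem~\ref{thm:synth} also holds for deterministic choices, such as rows of a Hadamard matrix. Our argument does use the special form of the clusters. It does not address convergence on Gaussian mixtures, a question raised in~\cite{exkmc}.

\appendix
\section{Omitted proofs}\label{app}

\begin{claim}\label{clm:count}
If $\vmu^a$ and $\vmu^b$ reach an inner node $u$ of the \imm{} tree, then $t_u\norm{\vmu^a-\vmu^b}^2\le2k\,\Phi$.
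\end{claim}
\begin{proof}
Fix a feature $i$ with $L=|\mu^a_i-\mu^b_i|>0$, and put $r=L/(4k)$. Let $\Theta$ be the set of thresholds between $\mu^a_i$ and $\mu^b_i$ that are farther than $r$ from each of $\mu^1_i,\ldots,\mu^k_i$. Its total length is at least $L-2kr=L/2$. Every cut $(i,\theta)$ with $\theta\in\Theta$ is admissible at $u$, so it makes at least $t_u$ mistakes.

A point $\vx$ can be a mistake only if $\theta$ lies between $c(\vx)_i$ and $x_i$. This interval has length $\delta=|x_i-c(\vx)_i|$, and $\Theta$ avoids the part within $r$ of $c(\vx)_i$. What remains has length $\max\{\delta-r,0\}\le\delta^2/(4r)=k\delta^2/L$, because $(\delta-2r)^2\ge0$. Integrating the number of mistakes over $\Theta$ therefore gives
$$t_u\cdot\frac L2\ \le\ \frac kL\sum_{\vx\in\cX}\bigl(x_i-c(\vx)_i\bigr)^2 .$$
Multiply by $2L$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
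If $\vx$ is a mistake at $u$, then both $c(\vx)$ and $s(\vx)$ reach $u$. By Claim~\ref{clm:count}, the $t_u$ mistakes at $u$ together contribute at most $2k\Phi$ to $\sum_{\vx}\norm{c(\vx)-s(\vx)}^2$. There are $k-1$ inner nodes, so
$$\sum_{\vx}\norm{\vx-s(\vx)}^2\ \le\ 2\Phi+2\sum_{\vx}\norm{c(\vx)-s(\vx)}^2\ \le\ 2\Phi+4k(k-1)\Phi\ \le\ 4k^2\Phi .$$
Now apply~\eqref{eq:chain}.
\end{proof}

\subsection{The codeword dataset}

From here on $\cX=\cD$ and $d\ge64k^2$.

\begin{proposition}[Hoeffding's inequality~\cite{hoeffding}]
A sum of $N$ independent uniform signs exceeds $t\ge0$ with probability at most $e^{-t^2/(2N)}$.
\end{proposition}

\begin{claim}\label{clm:typical}
The codewords are typical with probability at least $1-e^{-d/(64k)}$.
\end{claim}
\begin{proof}
If~\eqref{eq:typical} fails, then $\sum_{j\ne a}\varepsilon_jG_{aj}>d/4$ for some $a$ and some signs $\varepsilon_j=\pm1$. For fixed $a$ and $\varepsilon$, and conditioned on $\vv^a$, this is a sum of $(k-1)d$ independent uniform signs. It exceeds $d/4$ with probability at most $e^{-d/(32k)}$. There are $k2^{k-1}\le e^k\le e^{d/(64k)}$ choices of $a$ and $\varepsilon$.
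\end{proof}

Fix typical codewords, and let $\vmu^j=(1-\frac1d)\vv^j$ be the mean of $C^j$. These vectors have equal norms, so changing the label of a point $\vx$ from $a$ to $b\neq a$ saves
\begin{equation}\label{eq:save}
\norm{\vx-\vmu^a}^2-\norm{\vx-\vmu^b}^2=\frac{2(d-1)}d\,\inner{\vx}{\vv^b-\vv^a}.
\end{equation}
Setting one coordinate of a codeword to zero changes its inner product with $\vv^b-\vv^a$ by at most $2$. Hence
\begin{equation}\label{eq:cases}
\inner{\vx}{\vv^b-\vv^a}\ \ge\
\begin{cases}
d-|G_{ab}|-2\ >\ 0&\text{if }\vx\in C^b,\\
-|G_{aj}|-|G_{bj}|-2&\text{if }\vx\in C^j,\ j\ne a,b.
\end{cases}
\end{equation}
In particular, $\vmu^b$ is the unique nearest mean for each point of $C^b$. The seeding calculation in the next claim is the one from~\cite{exkmc}.

\begin{claim}\label{clm:seed}
The clustering $C^1,\ldots,C^k$ is optimal, and $\opt=k(d-1)$. With probability at least $1-2k(1+\ln k)/d$, $k$-means++ returns $\vmu^1,\ldots,\vmu^k$.
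\end{claim}
\begin{proof}
Two points of one cluster have squared distance $2$. Points of different clusters have inner product at most $d/4+2$, and hence squared distance at least $2(d-1)-2(d/4+2)\ge d$. A part with $m\geq 1$ points thus costs $\frac1m\sum_{\{\vx,\vy\}}\norm{\vx-\vy}^2\ge m-1$, with equality for each $C^j$. Summing over the parts proves the first statement.

If the first $j$ seeds lie in distinct clusters, the next one falls in one of these clusters with probability at most $\frac{jd\cdot2}{(k-j)d\cdot d}\le\frac{2k}{(k-j)d}$. The sum over $j<k$ is at most $2k(1+\ln k)/d$. With one seed in each cluster, the first Lloyd iteration recovers the clusters and their means, and by~\eqref{eq:save} and~\eqref{eq:cases} later iterations change nothing.
\end{proof}

In the next two claims the reference centers are $\vmu^1,\ldots,\vmu^k$.

\begin{claim}\label{clm:imm}
\imm{} makes at most $k\log_2k$ mistakes in total. In each leaf of $T^k$, and hence of every $T^m$, at most one cluster has more than one point.
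\end{claim}
\begin{proof}
An admissible cut $(i,\theta)$ has $-1<\theta<1$ and divides the centers by the sign of coordinate $i$. So the only possible mistake in a cluster is its one point with $x_i=0$. A point of $C^j$ in the leaf of $\vmu^h$, for $h\ne j$, is a mistake at the node that separates $\vmu^j$ from $\vmu^h$. There is thus at most one such point, which proves the second statement.

Suppose that \imm{} cuts $u$ on feature $i$. One of the admissible cuts $(i,\pm\frac12)$ sends the points with $x_i=0$ to the side with more centers, so $t_u$ is at most the number of centers on the smaller side. Charge one unit to each of these centers. Whenever a center is charged, the number of centers in its node drops by at least half, so it is charged at most $\log_2k$ times.
\end{proof}

\begin{claim}\label{clm:gain}
If a leaf $Y$ of $T^m$ has label $a$ and contains a point outside $C^a$, then some split of $Y$ has gain at least $(d-1)/2$.
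\end{claim}
\begin{proof}
Choose $b\ne a$ with $|Y\cap C^b|$ largest, and take $\vp\in Y\cap C^b$. By Claim~\ref{clm:imm}, $|Y\cap C^j|\le1$ for all $j\ne a,b$. Since $\inner{\vp}{\vv^b-\vv^a}>0$, some feature $i$ has $p_i=-v^a_i$. One side of the cut $(i,-v^a_i/2)$ is
$$Z=\{\vx\in Y:\ x_i=-v^a_i\},$$
which contains $\vp$ and no point of $C^a$. By~\eqref{eq:cases} and then~\eqref{eq:typical},
$$\sum_{\vx\in Z}\inner{\vx}{\vv^b-\vv^a}\ \ge\ d-|G_{ab}|-2-\sum_{j\ne a,b}\bigl(|G_{aj}|+|G_{bj}|+2\bigr)\ \ge\ d-\frac d4-\frac d4-2k\ \ge\ \frac d4 .$$
By~\eqref{eq:save}, labeling $Z$ with $b$ and keeping $a$ on $Y\setminus Z$ saves at least $(d-1)/2$. The split is proper, since $Z=Y$ would make $b$ a better label for $Y$ than $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synth}]
Claims~\ref{clm:typical} and~\ref{clm:seed} give the two probabilities, so assume that the reference centers are $\vmu^1,\ldots,\vmu^k$. Then $\Phi=\opt=k(d-1)$. The inner product in~\eqref{eq:save} is at most $2d$, so each mistake of \imm{} adds at most $4(d-1)$ to the cost. By~\eqref{eq:chain} and Claim~\ref{clm:imm},
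$$\surcost(T^k)\ \le\ \opt+4(d-1)\,k\log_2k\ =\ (1+4\log_2k)\,\opt .$$
As long as $\surcost(T^m)>\opt$, some point has a label other than that of its cluster. By Claim~\ref{clm:gain}, the next step of \exkmc{} then gains at least $(d-1)/2=\opt/(2k)$. Since no step has negative gain, after $k'-k$ steps
\[
\cost(T^{k'},\ell)\ \le\ \surcost(T^{k'})\ \le\ \max\left\{1+4\log_2k-\frac{k'-k}{2k},\ 1\right\}\cdot\opt .\qedhere
\]
\end{proof}

\end{document}
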